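# Limits on Eliminating Equivalence Queries for Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

An *exact learner* identifies a hidden polynomial by evaluating it (membership queries) and by requesting counterexamples to its guesses (equivalence queries). Volkovich proved that an efficient exact learner for general arithmetic circuits yields quasi-polynomial hitting sets, which can replace the equivalence queries. He asked whether this extends to other sufficiently rich classes. For deterministic algorithms over $\mathbb{Q}$ and circuits of size $s$, we prove the following:

1. There is a class of low-degree circuits, using an additional family of gates, that is properly exactly learnable in polynomial time, yet requires time $2^{s^{\Omega(1)}}$ to learn from membership queries alone. It is closed under affine substitutions, under sums of $k$ circuits at size $s^{O(k^\gamma)}$ for any prescribed $\gamma>0$, and under products of two circuits at quasi-polynomial size.
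2. Without additional gates, there is a class with the same closure and learning properties for which eliminating equivalence queries is equivalent to constructing hitting sets for general circuits. The same holds for algebraic branching programs.
3. Cheaper sums change the answer. Suppose that a class of branching programs is closed under affine substitutions, and that a sum of $s$ members has size $2^{s^{o(1)}}$. Then an exact learner with efficiently evaluable hypotheses yields sub-exponential hitting sets for infinitely many sizes.

## 1 Introduction

Two different low-degree polynomials disagree almost everywhere, so a counterexample seems to offer a learner very little. It is therefore tempting to expect that a deterministic learner can always do without counterexamples. We construct classes for which this expectation fails, and identify a closure property under which it partly holds.

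### 1.1 Arithmetic Circuit Classes

We work over $\mathbb{Q}$. A *class* $\mathcal{C}$ is a way of representing polynomials, together with a notion of size. The set $\mathcal{C}_s$ of polynomials of size at most $s$ must consist of polynomials with at most $s$ variables and degree $\mathrm{poly}(s)$. Size does not count the bit-length of constants.

An *algebraic branching program* (ABP) is an acyclic directed graph whose edges are labelled by affine forms. It computes the sum, over all source-to-sink paths, of the product of the labels. Its size is its number of vertices. An *affine projection* of $P$ is a polynomial $P(\alpha(\bar x))$, where $\alpha$ is an affine map. A class is *closed under affine substitutions* if every $n$-variate affine projection of a member of $\mathcal{C}_s$ has size $\mathrm{poly}(s,n)$.

### 1.2 Exact Learning

In Angluin's model [Ang87], a deterministic learner receives $n$ and $s$ and must identify an $n$-variate target $f\in\mathcal{C}_s$. A *membership query* returns $f(\bar a)$. An *equivalence query* submits a hypothesis $h$, and returns either "yes", which ends the process, or a point where $h$ and $f$ differ. The learner is *proper* if all its hypotheses are representations from $\mathcal{C}$ of size $\mathrm{poly}(s)$.

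Over $\mathbb{Q}$ we must account for bit-lengths. We call $\mathcal{C}$ *exactly learnable* if some learner satisfies three conditions:

- It makes $\mathrm{poly}(s)$ queries.
- The length of each membership query is polynomial in $s$ and the length of the counterexamples received so far.
- Its running time is polynomial in $s$ and the length of all the answers received so far.

### 1.3 Hitting Sets and Reconstruction

A *hitting set* for $\mathcal{C}_s$, in $n$ variables, contains a non-root of every non-zero $n$-variate member of $\mathcal{C}_s$. Constructing one is the same as deterministic black-box polynomial identity testing (PIT). *Reconstruction* is proper learning from membership queries only.

The two notions are closely related. A hitting set for the differences $f-h$ answers equivalence queries. Conversely, if a deterministic learner uses only membership queries, then the points it queries on the zero polynomial form a hitting set.

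### 1.4 Elimination of Equivalence Queries

Volkovich [Vol15, Theorems 2 and 3] considered general circuits, general formulas and depth-4 circuits. He showed that an exact learner for any of these gives quasi-polynomial hitting sets. If its hypotheses are circuits of polynomial degree, its equivalence queries can then be removed. The proof extracts a hard polynomial from the learner and applies the generator of [KI04].

In [Vol15, Section 6] he asked for a more direct argument that covers more classes. He also suggested that learning and reconstruction might be equivalent for every class that is "rich enough".

### 1.5 Our Results

Our main result turns an arbitrary family of polynomials into a learnable class that is at least as hard to hit. Call the numbers $4,\,4^{50},\,4^{50^2},\ldots$ *levels*. A *base family* $U$ assigns to each level $\sigma$ a polynomial $U_\sigma$ in $\sigma-2$ variables, of degree at most $\sigma$. Nothing is assumed about the complexity of $U$.

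**Theorem 1.** *For every $\gamma>0$ and every base family $U$ there is a class $\mathcal{C}=\mathcal{C}(U,\gamma)$ with the following properties.*

1. *Let $P_1,\ldots,P_k\in\mathcal{C}_s$ have the same variables. Every $n$-variate affine projection of $P_1$ has size at most $\max(s,n)$. Every linear combination of $P_1,\ldots,P_k$ has size at most $s^{64k^\gamma}$. The product $P_1P_2$ has size at most $s^{\log s}$.*
2. *Every non-constant $n$-variate affine projection of $U_\sigma$ has a non-zero multiple of size at most $\max(n,\sigma)+O(1)$ in $\mathcal{C}$.*
3. *$\mathcal{C}$ is properly exactly learnable with $\mathrm{polylog}(s)$ equivalence queries. It can also be reconstructed in randomized polynomial time. Neither algorithm depends on $U$ or needs access to it.*

Choosing $U$ by diagonalization gives an unconditional lower bound.

**Theorem 2.** *For every $\gamma>0$ there is a computable base family $U$, with coefficients in $\{-1,0,1\}$, such that the following holds for $\mathcal{C}(U,\gamma)$. Every deterministic black-box PIT algorithm, and every deterministic learner that uses only membership queries, takes time at least $2^{s^{1/60}}$ for all large $s$. This is true for hypotheses of any form, and even if the algorithm has an oracle that evaluates $U$.*

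Thus, no argument that uses only the closure properties in Theorem 1 can eliminate equivalence queries. We do not claim that this $U$ has small ordinary circuits. Indeed, such a lower bound for a subclass of ordinary circuits would rule out efficient hitting sets in general. For such subclasses we prove completeness instead.

**Theorem 3.** *For every $\gamma>0$ there is a base family $U$ such that the members of $\mathcal{C}(U,\gamma)$ have ordinary circuits of polynomial size, and the following are equivalent for deterministic algorithms:*

1. *$\mathcal{C}(U,\gamma)$ is learnable from membership queries only in quasi-polynomial time.*
2. *Hitting sets for $\mathcal{C}(U,\gamma)$ can be constructed in quasi-polynomial time.*
3. *Hitting sets for general circuits of polynomial degree can be constructed in quasi-polynomial time.*

*The same holds for polynomial time. It also holds with ABPs in place of circuits.*

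Since this class is provably learnable, extending the theorems of [Vol15] to it is the same as derandomizing general PIT outright.

In these examples a sum of $s$ members has size at most $2^{s^{2\gamma}}$ for large $s$, where $\gamma$ is an arbitrarily small constant. Our last theorem describes what happens just beyond this range.

**Theorem 4.** *Let $\mathcal{C}$ be exactly learnable and closed under affine substitutions. Suppose that every linear combination of at most $s$ members of $\mathcal{C}_s$ has size $2^{s^{o(1)}}$. Then at least one of the following holds:*

1. *For every $\varepsilon>0$ there is an algorithm, independent of the learner, that runs in time $O(2^{s^\varepsilon})$ and outputs hitting sets for $\mathcal{C}_s$ for infinitely many $s$.*
2. *For every $\eta>0$, the learner learns all ABPs with at most $r$ vertices and variables in time $2^{O(r^\eta)}$.*

*Suppose, moreover, that the members of $\mathcal{C}$ have polynomial-size ABPs and that the hypotheses can be evaluated in polynomial time. Then in both cases, for every $\varepsilon>0$, hitting sets for $\mathcal{C}_s$ can be constructed in time $O(2^{s^\varepsilon})$ for infinitely many $s$.*

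### 1.6 Techniques

#### 1.6.1 From a Counterexample to a Circuit

Separations in learning theory often hide a key inside the target (see e.g. [Blu94]). In our setting, one could multiply a circuit $C(\bar x)$ by $1+\sum_i d_iy_i$, where $\bar d$ is a description of $C$. A single non-root then reveals $C$. However, the substitution $\bar y=0$ erases the description, and taking sums mixes different descriptions.

We instead attach to $U_\sigma$ a *watermark*, which is a product of high powers of affine forms. After any non-constant affine substitution that leaves it non-zero, the hyperplanes of the watermark determine the substitution. This remains true when the hyperplanes of many watermarks are pooled together without labels.

The learner restricts the target to a line and computes a differential equation for the restriction. The hyperplanes appear as poles with large residues. The exponent of a watermark is fixed in advance, while the circuit that uses it may be much larger. We therefore remove the watermarks one level at a time. The lowest levels cannot be separated, but they have few independent partial derivatives and can be learned directly.

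#### 1.6.2 From Cheap Sums to Hitting Sets

We test the class on a fixed generator built from matrix products. If the generator fails, then some member of the class projects to a non-zero multiple of a large determinant. Short sums of projections of that member compute all small ABPs, so the learner learns ABPs.

### 1.7 Related Work

Wronskians and differential equations were used to reconstruct sums of powers by Kayal [Kay12], by García-Marco, Koiran & Pecatte [GKP17], and recently by Kaplan, Shpilka & Tal [KST26]. Our Lemma 2.4 is a variant of their method that allows polynomial coefficients. Lines through a common anchor point also appear in [KST26]. The lifting theorems of that paper assume an algorithm for the inner class, while we assume nothing about $U$.

Forbes & Shpilka [FS13] eliminated the equivalence queries from the learner of [BBB⁺00] for read-once oblivious ABPs by constructing hitting sets for that particular class. Theorems 2 and 3 concern the possibility of a general argument.

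Andrews & Forbes [AF22] showed that every non-zero polynomial in a determinantal ideal can be used to approximate determinants, and they derived generators from this. Dey & Guo [DG25] made the computation exact. Lemma 6.1 is essentially a consequence of these works, and we include a short proof of the form we need.

By [KI04, ST21], the last conclusion of Theorem 4 would also follow from any explicit super-polynomial ABP lower bound. We use no such bound, and the rest of our results would be unaffected by one.

### 1.8 Organization

Section 2 collects algebraic tools. Section 3 constructs the class, and Section 4 gives the learner, completing the proof of Theorem 1. Section 5 proves Theorems 2 and 3, and Section 6 proves Theorem 4. Open questions appear in Section 7.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\ldots,n\}$. Polynomials over $\mathbb{Q}$ in a fixed number of variables can be factored in deterministic polynomial time [LLL82, Kal85].

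### 2.1 Partial Derivatives

Let $\partial p$ be the span of the partial derivatives of $p$ of all orders, including $p$ itself, and let $\Delta(p)=\dim\partial p$. The measure $\Delta$ is sub-additive and sub-multiplicative, and it does not increase under affine substitutions. The space $\partial p$ contains all shifts of $p$. The next lemma combines standard arguments [BBB⁺00, GR08, FGS18].

**Lemma 2.1.** *Let $\delta,w\ge2$. Given membership queries to an $n$-variate $p$ with $\deg p\le\delta$ and $\Delta(p)\le w$, one can deterministically compute an ABP for $p$ of size $\mathrm{poly}(n,\delta,w)$. The algorithm queries $\mathrm{poly}(n)(w\delta)^{O(\log w)}$ points of bit-length $\mathrm{poly}(n,\delta,w)$, and runs in time polynomial in this number and the length of the answers.*

*Proof.* We first construct a hitting set. Let $q\ne0$ satisfy the same bounds as $p$. Its first-order derivatives span at most $w$ dimensions, so $q=q'(A\bar x)$ for a matrix $A$ with at most $w$ rows and full row rank. Let $V_z=(z^{ij})_{i\in[n],j\in[w]}$. By [GR08], $AV_z$ has full row rank for all but at most $nw^2$ values of $z$. For such $z$ we have $q(V_z\bar y)\ne0$.

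Every divisor of the leading monomial of $q(V_z\bar y)$ is the leading monomial of a derivative. So this monomial involves at most $\log w$ variables. Hence $q$ is hit by the points $V_z\bar y$, where $z\in[nw^2+1]$ and $\bar y\in\{0,\ldots,\delta\}^w$ has at most $\log w$ non-zero entries.

Now let $E_i$ be the span of the restrictions $p(a_1,\ldots,a_i,x_{i+1},\ldots,x_n)$. It lies in the image of $\partial p$ under $x_1=\cdots=x_i=0$. So $\dim E_i\le w$, and the hitting set detects linear dependencies in $E_i$. Given prefixes $\bar a$ that yield a basis of $E_i$, extend each by the values $0,\ldots,\delta$ and select a basis of $E_{i+1}$ from the results. Interpolation expresses the old basis in terms of the new one, with coefficients that are polynomials of degree at most $\delta$ in $x_{i+1}$. Multiplying these $n$ matrices gives the ABP. □

### 2.2 Wronskians

Let $\mathbb{K}$ be a field of characteristic zero. Roots are taken in its algebraic closure. The Wronskian $\mathrm{Wr}(h_1,\ldots,h_m)=\det(h_i^{(j)})_{i\in[m],\,0\le j<m}$ of polynomials in $\mathbb{K}[t]$ is non-zero iff they are linearly independent. Write $\Omega(h_1,\ldots,h_m)=\mathrm{Wr}(h_1,\ldots,h_m)/\prod_ih_i$.

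**Fact 2.2.** *Let $h_1,\ldots,h_m$ be linearly independent, with at most $N\ge1$ distinct roots in total. Let $Z$ be the square-free part of their product. Then $Z^jh_i^{(j)}/h_i$ is a polynomial of degree at most $jN$. Consequently, $|\mathrm{ord}_\rho\,\Omega(h_1,\ldots,h_m)|\le N\binom m2$ at every point $\rho$.*

**Lemma 2.3.** *Let $B_1,\ldots,B_m\in\mathbb{K}[t]$ be non-zero, pairwise non-proportional $D$-th powers, with at most $R\ge1$ distinct roots in total. Let $g_1,\ldots,g_m$ be non-zero and of degree at most $E$. If $D>E+m^2(R+mE)$, then the polynomials $g_iB_i$ are linearly independent.*

*Proof.* Otherwise, after scaling and renaming, there is a minimal dependency $h_1+\cdots+h_r=0$ with $h_i=g_iB_i$. Then $\mathrm{Wr}(h_1,h_3,\ldots,h_r)=-\mathrm{Wr}(h_2,h_3,\ldots,h_r)\neq0$, so
$$\frac{h_1}{h_2}=-\frac{\Omega(h_2,h_3,\ldots,h_r)}{\Omega(h_1,h_3,\ldots,h_r)}.$$
By Fact 2.2, the order of the right side at any point is at most $m^2(R+mE)$ in absolute value. At some point the orders of $B_1$ and $B_2$ differ. There, the order of the left side is at least $D-E$ in absolute value, a contradiction. □

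**Lemma 2.4.** *Let $\kappa\ge4$ and $D=\kappa^{30}$. Let $F=\sum_{i=1}^mg_iB_i$, with $g_i,B_i$ as above, $1\le m\le\kappa$, $\deg g_i\le\kappa^2$ and $R=\kappa^{14}$. Let $L=\sum_{j\le r}a_j(t)(d/dt)^j$ be a non-zero operator of least order subject to $LF=0$ and $\deg a_j\le\kappa^{17}$. Then:*

1. *$r=m$, and the kernel of $L$ in $\mathbb{K}[t]$ is spanned by the $g_iB_i$.*
2. *The residues of $-a_{m-1}/a_m$ are integers, and the residue at $\rho$ exceeds $D/2$ iff $\rho$ is a root of some $B_i$.*
3. *Let $B\neq0$ be a $D$-th power whose roots are among those of the $B_i$. Then $L(gB)=0$ for some non-zero $g$ of degree at most $\kappa^2$ iff $B$ is proportional to some $B_i$.*

*Proof.* With this $D$, Lemma 2.3 applies to as many as $\kappa^2$ terms with $E=\kappa^{18}$. In particular, the $h_i=g_iB_i$ are independent. They have at most $N=\kappa^{15}$ distinct roots.

1. By Fact 2.2, the operator $y\mapsto Z^{\binom{m+1}2}\mathrm{Wr}(h_1,\ldots,h_m,y)/\prod_ih_i$ has polynomial coefficients of degree at most $\kappa^{17}$. It has order $m$ and annihilates $F$. So $L$ exists and $r\le m$.

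   Let $Z_0$ be the square-free part of $\prod_iB_i$. Then $Z_0^rLh_i=\hat g_iB_i$, where $\deg\hat g_i\le\kappa^{17}+\kappa^2+\kappa^{15}\le\kappa^{18}$. These polynomials sum to zero, so all the $\hat g_i$ vanish by Lemma 2.3. Thus $L$ annihilates each $h_i$. The claim follows because its kernel has dimension at most $r$.

2. Let $\mathrm{Wr}=\mathrm{Wr}(h_1,\ldots,h_m)$. Abel's identity gives $-a_{m-1}/a_m=\mathrm{Wr}'/\mathrm{Wr}$, so the residue is $\mathrm{ord}_\rho\mathrm{Wr}$. By Fact 2.2, this differs from $\sum_i\mathrm{ord}_\rho B_i$ by at most $\kappa^3+\kappa^{17}<D/2$.

3. Use the first part, and apply Lemma 2.3 to $B,B_1,\ldots,B_m$. □

## 3 From Polynomials to Closed Classes

In this section we define $\mathcal{C}(U,\gamma)$ and prove the first two parts of Theorem 1. Fix $c=\lceil6/\gamma\rceil$. For a level $\sigma$, put $\kappa=\kappa_\sigma=\sigma^{c+1}$ and $D=\kappa^{30}$.

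### 3.1 The Watermark

Call a set of integers *asymmetric* if the ratios $(z_1-z_2)/(z_1-z_3)$ are different for all ordered triples of distinct elements.

An asymmetric set of size $N$ can be built greedily in time $\mathrm{poly}(N)$. Indeed, each ratio that involves a new element $z$ is a non-constant Möbius function of $z$. Its preimages of $0,1,\infty$ determine the triple, so these functions are distinct. Each possible coincidence of two ratios therefore excludes at most two values of $z$.

**Definition 3.1** (Watermark). *Let $\Lambda=[\kappa\sigma]\times[\sigma]\times\{0,\ldots,\kappa+1\}$, so that $|\Lambda|\le\kappa^5$. For $\lambda=(u,i,e)\in\Lambda$ let*
$$w_\lambda(y_1,\ldots,y_\sigma)=\sum_{j=1}^\sigma u^jy_j+e\,y_i.$$
*Split the greedy asymmetric set of size $\kappa^8|\Lambda|$ into disjoint sets $S_\lambda$ of size $\kappa^8$, and let*
$$W_\sigma(\bar y)=\prod_{\lambda\in\Lambda}\ \prod_{z\in S_\lambda}(w_\lambda(\bar y)-z)^D.$$

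A *mark* is a non-constant affine map $\beta:\mathbb{Q}^n\to\mathbb{Q}^\sigma$ with $W_\sigma(\beta)\not\equiv0$. Its *hyperplanes* are the zero sets of the non-constant forms $w_\lambda(\beta)-z$ with $z\in S_\lambda$. A mark has at most $\kappa^{13}$ hyperplanes.

**Lemma 3.2.** *Let $\mathcal{B}$ be a set of at most $\kappa$ marks, and let $\mathcal{Z}$ be the set of all their hyperplanes.*

1. *Each mark in $\mathcal{B}$ has a hyperplane that belongs to no other mark in $\mathcal{B}$.*
2. *$\mathcal{B}$ can be computed from $\mathcal{Z}$ in polynomial time.*

*Proof.* For $\lambda\in\Lambda$ and a non-constant affine form $w$, the *pencil* of $(\lambda,w)$ is the set of hyperplanes $\{w=z\}$ with $z\in S_\lambda$.

Pencils of different pairs share at most two hyperplanes. To see this, suppose that $(\lambda,w)$ and $(\lambda',w')$ share three, say $\{w=z_i\}=\{w'=z_i'\}$ for $i\in[3]$. Then $w'$ is an affine function of $w$ that maps each $z_i$ to $z_i'$. It preserves ratios, so $z_i=z_i'$ by asymmetry. Hence $w=w'$ and $\lambda=\lambda'$.

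Since $\kappa^8>2\kappa^6$, no pencil is covered by $\kappa^6$ other pencils. The set $\mathcal{Z}$ is a union of at most $\kappa^6$ pencils. Therefore the set
$$X_\lambda=\{w:\text{the pencil of }(\lambda,w)\text{ is contained in }\mathcal{Z}\}$$
consists exactly of the non-constant forms $w_\lambda(\beta)$ with $\beta\in\mathcal{B}$. We can compute $X_\lambda$ by trying all pairs in $\mathcal{Z}$, because $w$ is determined by the hyperplanes on which it takes two fixed values of $S_\lambda$.

Write $w_u=w_{(u,1,0)}$. Call $u$ *good* for $\beta$ if $w_u(\beta)$ is non-constant and differs from $w_u(\beta')$ for every other $\beta'\in\mathcal{B}$. Each of these at most $\kappa$ conditions excludes fewer than $\sigma$ positive integers. So some $u\in[\kappa\sigma]$ is good. The pencil of $((u,1,0),w_u(\beta))$ is then not covered by the pencils of the other marks. This proves the first part.

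For the second part, fix $u$, a form $w\in X_{(u,1,0)}$ and an index $i\in[\sigma]$. Call an affine form $\varphi$ a *candidate* if $w+e\varphi\in X_{(u,i,e)}$ for at least $\kappa+1$ values of $e$. Every candidate equals $(w'-w)/e$ for some $e\ge1$ and $w'\in X_{(u,i,e)}$, so the candidates can be listed.

We claim that the candidates are exactly the coordinates $\beta_i$ of the marks $\beta\in\mathcal{B}$ with $w_u(\beta)=w$. Such a coordinate is a candidate, since $w+e\beta_i$ is constant for at most one $e$. Conversely, let $\varphi$ be a candidate. By the pigeonhole principle, some $\beta$ satisfies $w+e\varphi=w_u(\beta)+e\beta_i$ for two values of $e$. This forces $w=w_u(\beta)$ and $\varphi=\beta_i$.

The algorithm goes over all pairs $(u,w)$. Whenever each $i$ has a unique candidate, it outputs the tuple of candidates. By the claim, every output is in $\mathcal{B}$, and each $\beta$ is output when $u$ is good for it. □

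### 3.2 The Class

For $\bar y=(y_1,\ldots,y_{\sigma-1})$, write $U=U_\sigma(y_1,\ldots,y_{\sigma-2})$, $W_0=W_\sigma(\bar y,0)$ and $W_1=W_\sigma(\bar y,1)$. Define
$$T_\sigma(\bar y)=U\cdot W_0W_1\cdot(W_0+U\cdot W_1).$$
The last factor will let the learner recover $U$ as a ratio of two coefficients. Note that $\deg T_\sigma<\kappa_\sigma^{50}$, which is the value of $\kappa$ at the next level.

Fix a constant $K_0\ge16$ such that $50(c+1)\log K\le K$ for all $K\ge K_0$. Let $\kappa(K)$ denote $\kappa_\sigma$ for the least level $\sigma\ge K$. Thus $K^{c+1}\le\kappa(K)\le K^{50(c+1)}$.

**Definition 3.3.** *Let $K\ge K_0$ be an integer. A circuit of* order *$K$ in $\mathcal{C}(U,\gamma)$ is an expression*
$$C(x_1,\ldots,x_n)=\sum_{i=1}^kp_i(\bar x)\prod_{j=1}^{d_i}T_{\sigma_{ij}}(\alpha_{ij}(\bar x)),\qquad k\le K^c,\quad d_i\le\log K.$$
*Here the $\sigma_{ij}$ are levels and the $\alpha_{ij}$ are affine maps. Each $p_i$ is given by an ABP and satisfies $\deg p_i\le K\kappa(K)$ and $\Delta(p_i)\le2^{K^3}$. The* size *of $C$ is the maximum of $n$, $2^{K^6}$, the levels $\sigma_{ij}$ and the sizes of the ABPs.*

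In particular, a circuit of size $s$ has top fan-in at most $(\log s)^{c/6}$. We call a pair $(\sigma,\alpha)$ a *gate*. A circuit of order $K$ is also a circuit of every larger order. So we may regard every member of $\mathcal{C}_s$ as having order $K=\lfloor(\log s)^{1/6}\rfloor$.

**Lemma 3.4.** *Parts 1 and 2 of Theorem 1 hold.*

*Proof.* An affine substitution preserves the order, the levels and the sizes of the ABPs. A linear combination of $k$ circuits of order $K$ has order $K'=\lceil k^{1/c}\rceil K$, and $2^{K'^6}\le s^{64k^\gamma}$. Expanding the product of two such circuits gives a circuit of order $K^2$ whose ABPs have size at most $2s$, and $2^{K^{12}}\le s^{\log s}$.

For part 2, let $g=U_\sigma(\alpha(\bar x))$ be non-constant, and consider $T_\sigma(\alpha(\bar x),z)$ as a polynomial in $z$. Every $w_\lambda$ has a positive coefficient on $y_{\sigma-1}$. So $W_0$ and $W_1$ have the same degree in $z$ and the same leading coefficient $\chi\in\mathbb{Q}\setminus\{0\}$. The leading coefficient of $T_\sigma(\alpha(\bar x),z)$ is then $\chi^3g(1+g)\ne0$. A suitable constant $z$ gives a non-zero multiple of $g$ that is computed by a single gate. □

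## 4 From Counterexamples to Circuits

In this section we prove the third part of Theorem 1. Fix a target $f\in\mathcal{C}_s$ and let $K=\lfloor(\log s)^{1/6}\rfloor$.

Call a gate $(\sigma,\alpha)$ *large* if $\sigma\ge K$, the map $\alpha$ is non-constant, and $T_\sigma(\alpha)\not\equiv0$. In that case both $(\alpha,0)$ and $(\alpha,1)$ are marks. For a multiset $M$ of gates, let $T_M$ be the product of the polynomials they compute.

**Lemma 4.1.** *We can write $f=\sum_Mp_MT_M$, where $M$ ranges over at most $K^c$ distinct multisets of at most $\log K$ large gates, and*
$$p_M\ne0,\qquad\deg p_M\le2K\kappa(K),\qquad\Delta(p_M)\le2^{3K^3}.$$
*Every sub-sum, with its $p_M$ given by ABPs, is a circuit of order $2K$.*

*Proof.* Absorb the gates that are not large into the $p_i$. Then merge terms with the same multiset of gates, and drop zero terms. An absorbed gate is either a constant or has level $\sigma<K$. In the latter case its degree is below $\kappa_\sigma^{50}\le\kappa(K)$, and counting monomials gives $\Delta(T_\sigma)\le\kappa_\sigma^{50\sigma}\le2^{K^2}$. Hence $\deg p_M\le(K+\log K)\kappa(K)$ and $\Delta(p_M)\le K^c\,2^{K^3}2^{K^2\log K}\le2^{3K^3}$. □

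We restrict $f$ to a line on which different hyperplanes cannot collide. Let $\bar v(\theta)=(\theta,\theta^2,\ldots,\theta^n)$ and $\mathbb{K}=\mathbb{Q}(\theta,\tau)$. Given $\bar a,\bar b\in\mathbb{Q}^n$ and a polynomial $q$, define
$$\tilde q=q\big((1-t)(\bar a+\bar v(\theta))+t(\bar b+\bar v(\tau))\big)\in\mathbb{Q}[t,\theta,\tau]\subseteq\mathbb{K}[t].$$
At $\theta=\tau=0$, the values $t=0$ and $t=1$ give $q(\bar a)$ and $q(\bar b)$.

Let $\ell$ be a non-constant affine form. Then $\ell(\bar a+\bar v(\theta))$ and $\ell(\bar b+\bar v(\tau))$ are non-constant polynomials in different variables, so they are distinct and coprime. Hence $\tilde\ell$ has degree one in $t$ and is irreducible in $\mathbb{Q}[t,\theta,\tau]$. Moreover, $\ell$ can be read off from $\tilde\ell|_{t=0}$. It follows that different hyperplanes give different roots in $\mathbb{K}$.

Call $M$ *visible* if $\tilde p_M\tilde T_M\ne0$. The following lemma is the main step.

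**Lemma 4.2.** *Given $\bar a,\bar b$ and $\mathrm{poly}(s)$ membership queries to $f$, one can find in polynomial time all the visible $M$, together with $\tilde p_M$ and $\tilde T_M$.*

*Proof.* We obtain $\tilde f$ by interpolation on an integer grid. If it is non-zero, we run Algorithm 1 on it, starting from the largest level that is at most $s$. The notation in the algorithm is defined below.

```
Input:  a level σ and a non-zero polynomial F
Output: the terms of F

1 if σ < K then return the single term F, with M = ∅;
2 Compute the operator L of Lemma 2.4, with κ = κ_σ;
3 Factor its leading coefficient, and collect the hyperplanes
  of the roots whose residue exceeds D/2;
4 Recover the marks, and hence the set A (Lemma 3.2);
5 Find the pairs (μ,ν) that occur in (1) (Lemma 2.4, part 3);
6 Solve (1) for the coefficients g_{μ,ν};
7 foreach μ that occurs do
8     Compute the Ũ_α and F_μ from (2);
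9     Recurse on F_μ at the previous level;
10    Attach the gates of μ to each returned term;
```
**Algorithm 1:** Separating the Terms on a Line

We prove the following by induction on $\sigma$. Let $F=\sum_Mq_M\tilde T_M$ be a non-empty sum of non-zero terms with $\deg_tq_M\le2K\kappa(K)$. Suppose that it ranges over at most $K^c$ distinct multisets, each with at most $\log K$ large gates of level at most $\sigma$. Then $F\ne0$, and the algorithm returns all the triples $(M,q_M,\tilde T_M)$.

If $\sigma<K$, then only $M=\emptyset$ is possible. So let $\sigma\ge K$, and note that $\kappa=\kappa_\sigma\ge\kappa(K)\ge K^{c+1}$. Let $A$ be the set of maps $\alpha$ of the level-$\sigma$ gates in the sum. They give $2|A|\le2K^c\log K\le\kappa$ marks.

Group the terms by the vector $\mu\in\mathbb{N}^A$ of multiplicities of these gates. Let $F_\mu$ be the sum of a group after its level-$\sigma$ gates are removed. By induction, $F_\mu\ne0$. Let $\tilde U_\alpha,\tilde W_{\alpha,0},\tilde W_{\alpha,1}$ be the restrictions to the line of $U(\alpha),W_0(\alpha),W_1(\alpha)$. They are non-zero because the terms are. The binomial theorem gives
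$$F=\sum_\mu\ \sum_{0\le\nu\le\mu}g_{\mu,\nu}B_{\mu,\nu},\tag{1}$$
where
$$g_{\mu,\nu}=F_\mu\prod_{\alpha\in A}\binom{\mu_\alpha}{\nu_\alpha}\tilde U_\alpha^{\,\mu_\alpha+\nu_\alpha},\qquad B_{\mu,\nu}=\prod_{\alpha\in A}\tilde W_{\alpha,0}^{\,2\mu_\alpha-\nu_\alpha}\,\tilde W_{\alpha,1}^{\,\mu_\alpha+\nu_\alpha}.$$

We check that (1) satisfies the assumptions of Lemma 2.4.

- It has at most $K^c2^{\log K}\le\kappa$ summands.
- Each $g_{\mu,\nu}$ is non-zero. A gate contributes at most $\kappa$ to its degree in $t$, so this degree is at most $(2K+\log K)\kappa\le\kappa^2$.
- The $B_{\mu,\nu}$ are $D$-th powers with at most $\kappa^{14}$ distinct roots in total.
- By the first part of Lemma 3.2, the root multiplicities of $B_{\mu,\nu}$ determine the exponent of every mark, and hence determine $(\mu,\nu)$. So different pairs give non-proportional polynomials. This includes pairs that do not occur in (1).

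Lemma 2.3 now gives $F\ne0$. By Lemma 2.4, Line 3 finds exactly the hyperplanes of the marks $(\alpha,0)$ and $(\alpha,1)$ with $\alpha\in A$. So Line 4 finds $A$. Line 5 tests all the pairs $\nu\le\mu$ with $\sum_\alpha\mu_\alpha\le\log K$. There are at most $(2|A|+1)^{\log K}\le s$ of them. By Lemma 2.3, the system in Line 6 has a unique solution of degree at most $\kappa^2$.

Let $e_\alpha$ be the unit vector at $\alpha$. Line 8 uses the identities
$$\tilde U_\alpha=\frac{g_{\mu,e_\alpha}}{\mu_\alpha\,g_{\mu,0}}\quad(\text{for }\mu_\alpha>0),\qquad F_\mu=\frac{g_{\mu,0}}{\prod_\alpha\tilde U_\alpha^{\,\mu_\alpha}}.\tag{2}$$
From $\alpha$ and $\tilde U_\alpha$ we also obtain the restriction of $T_\sigma(\alpha)$. The induction hypothesis applies to $F_\mu$, which completes the proof of correctness.

For the running time, there are at most $K^c$ calls at each level, since they treat disjoint sets of terms. All the polynomials have three variables and degree $\mathrm{poly}(s)$. It remains to bound the bit-length of their coefficients, written over a common denominator.

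A call at level $\sigma$ solves linear systems of dimension $\sigma^{O(1)}$ over $\mathbb{Q}[\theta,\tau]$, multiplies $\sigma^{O(1)}$ polynomials, and takes factors and exact quotients. Each coordinate of a mark is computed from a constant number of hyperplanes. By Cramer's rule and the standard bound on the coefficients of a factor, the call turns bit-length $H$ into at most $\sigma^{O(1)}(H+H_0)$. Here $H_0$ is polynomial in $s$ and the lengths of $\bar a,\bar b$. The product of all the levels up to $s$ is at most $s^2$, so the total growth is polynomial. □

```
Input:  n, s, and oracles for the target f
Output: a circuit for f

1 h ← 0;
2 while the equivalence query h returns a counterexample a do
3     Apply Lemma 4.2 with b = a;
4     Choose M, not yet in h, with p_M(a)·T_M(a) ≠ 0;
5     Learn p_M by Lemma 2.1, answering each query b
      by applying Lemma 4.2 to (a,b);
6     h ← h + p_M·T_M;
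7 Output h;
```
**Algorithm 2:** Exact Learner for $\mathcal{C}(U,\gamma)$

**Lemma 4.3.** *Algorithm 2 is a proper exact learner that makes at most $K^c+1$ equivalence queries.*

*Proof.* The hypothesis is always a sub-sum of the expression in Lemma 4.1. If $f(\bar a)\ne h(\bar a)$, then some missing term is non-zero at $\bar a$. This term is visible, so Line 4 succeeds.

Since $p_M(\bar a)T_M(\bar a)\neq0$, the chosen $M$ is visible for every $\bar b$. Hence Lemma 4.2 supplies $p_M(\bar b)$. We apply Lemma 2.1 with $w=2^{3K^3}$ and $\delta=2K\kappa(K)$. It makes $\mathrm{poly}(n)\,2^{O(K^6)}=\mathrm{poly}(s)$ queries, at points of bit-length $\mathrm{poly}(s)$, and returns an ABP of size $\mathrm{poly}(s)$.

Each iteration adds one term. Every hypothesis has order $2K$ and size $\mathrm{poly}(s)$, because $2^{(2K)^6}\le s^{64}$. □

The algorithm never evaluates $U$, as it describes a gate only by the pair $(\sigma,\alpha)$. For randomized reconstruction, choose $\bar a$ at random from an integer grid of side $\mathrm{poly}(s)$. With high probability all the terms are non-zero at $\bar a$, so Lines 3–6 recover all of them. This completes the proof of Theorem 1.

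## 5 From Multiples to Lower Bounds

We now make two different choices of the base family.

*Proof of Theorem 2.* Enumerate the deterministic oracle machines. We define $U$ level by level, and for each level we keep a list of points at which $U_\sigma$ must vanish. Each list initially contains the origin.

At stage $\sigma$, run each of the first $\sigma$ machines for $2^{\sigma/2}$ steps, on every input $(n,s)$ with $n=\sigma-2$ and $\sigma\le s<\sigma^{50}$. Answer the queries as follows.

- Answer a query to $U_{\sigma'}$ with $\sigma'<\sigma$ truthfully.
- Answer a query to $U_{\sigma'}$ with $\sigma'\ge\sigma$ by $0$, and add the point to the list of level $\sigma'$.
- Answer a query to the target by $0$, and add the point to the list of level $\sigma$.

The list of level $\sigma$ now has total bit-length at most $\sigma^{O(1)}2^{\sigma/2}$. Consider the $2^{2^n}$ multilinear polynomials with coefficients in $\{0,1\}$. At a point of bit-length $b$, multiplying the value of such a polynomial by the denominators of the point gives an integer of absolute value at most $2^{n+b}$. So these polynomials have at most $2^{\sigma^{O(1)}2^{\sigma/2}}$ different vectors of values on the list.

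For large $\sigma$, two of them therefore agree on the whole list. Let $U_\sigma$ be the difference of the first such pair. It is non-zero and vanishes at the origin, so it is non-constant. For the finitely many remaining levels put $U_\sigma=0$. All the answers given about $U$ are then correct.

Fix a machine and a large $s$, and let $\sigma$ be the level with $\sigma\le s<\sigma^{50}$. The proof of Lemma 3.4 gives a non-zero multiple $f$ of $U_\sigma$ that is a single gate of level $\sigma$, so $f\in\mathcal{C}_s$. For $2^{\sigma/2}\ge2^{s^{1/60}}$ steps, the machine receives the same answers on the targets $f$ and $0$. Neither an identity test nor a learner can halt within this time. □

In terms of the number of variables, the bound is $2^{n/2}$ on targets of size $n+2$.

*Proof of Theorem 3.* For circuits we use a universal polynomial family [Raz10]. Its members have polynomial degree and circuits that can be constructed in polynomial time. Every polynomial whose number of variables, degree and circuit size are at most $s$ is an affine projection of its $s$-th member. Let $U_\sigma$ be the last member with at most $\sigma-2$ variables and degree at most $\sigma$, or $0$ if there is none.

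For ABPs, let $U_\sigma$ be the determinant of order $\lfloor\sqrt{\sigma-2}\rfloor$. It has polynomial-size ABPs that can be constructed efficiently [MV97], and every ABP is an affine projection of a determinant of polynomial order [Val79].

In both cases, a member of $\mathcal{C}_s$ can be converted efficiently into an ordinary circuit (respectively, ABP) of size $\mathrm{poly}(s)$.

(1) ⇒ (2). Run the learner on the zero polynomial and output the points it queries.

(2) ⇒ (3). Let $g$ be a non-constant polynomial of size and degree at most $s$. Consecutive levels are polynomially related, so $g$ is an affine projection of $U_\sigma$ for some $\sigma=\mathrm{poly}(s)$. By Theorem 1, it has a non-zero multiple in $\mathcal{C}_{\mathrm{poly}(s)}$. A point that hits this multiple also hits $g$.

(3) ⇒ (1). Run Algorithm 2. Each difference $f-h$ has an ordinary circuit (respectively, ABP) of size and degree $\mathrm{poly}(s)$. Answer the equivalence query by comparing $f$ and $h$ on the hitting set. □

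The implication (2) ⇒ (3) also applies to hitting sets that take time $O(2^{s^\varepsilon})$ for every $\varepsilon$ and are correct for infinitely many sizes. If the reduction maps size $s$ to size $s^a$, take the union of the sets for all the sizes between $s^a$ and $(s+1)^a$. Consequently, relaxing $2^{s^{o(1)}}$ to $2^{s^\gamma}$ in the last part of Theorem 4, for any fixed $\gamma>0$, would give such hitting sets for all ABPs with no learnability assumption.

## 6 From Cheap Sums to Hitting Sets

In this section we prove Theorem 4. Pad the number of variables to $2^q$, where $q\ge1$, and index the variables by $\{0,1\}^q$. Given $r\times r$ matrices $A_{j,0},A_{j,1}$ for $j\in[q]$, set
$$x_{i_1\ldots i_q}=(A_{1,i_1}A_{2,i_2}\cdots A_{q,i_q})_{1,1}.$$
Let $\mathcal{H}_{r,d}$ be the set of points obtained when the matrix entries range over $\{0,\ldots,dq\}$. It has at most $(dq+1)^{2qr^2}$ points.

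**Lemma 6.1** (cf. [AF22, DG25]). *Let $f\ne0$ have degree at most $d$ and vanish on $\mathcal{H}_{r,d}$. Then every polynomial $g$ with an ABP of size at most $r$ is a linear combination of $(dr+1)(d+1)$ affine projections of $f$.*

*Proof.* Let $\mathcal{X}_l$ be the set of rational points of the form
$$x_{i_1\ldots i_q}=X_{i_1\ldots i_l}A_{l+1,i_{l+1}}\cdots A_{q,i_q}\,e_1,$$
where the $X_{i_1\ldots i_l}$ are arbitrary row vectors of length $r$, the matrices are arbitrary, and $e_1$ is the first unit vector. The set $\mathcal{X}_q$ is the whole space. By the degree bound, $f$ vanishes on $\mathcal{X}_1$. Choose $l$ such that $f$ vanishes on $\mathcal{X}_{l-1}$ but not on $\mathcal{X}_l$.

Fix the matrices so that $f$ becomes a non-zero polynomial $\Phi$ in the vectors $X_{i_1\ldots i_l}$. Arrange these vectors in a $2^{l-1}\times2r$ matrix $X$ with rows $(X_{\bar\imath0}\mid X_{\bar\imath1})$. Every $X$ of rank at most $r$ factors as $X'\cdot(A_{l,0}\mid A_{l,1})$, so $\Phi$ vanishes on it.

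Let $\rho>r$ be the least rank of a rational matrix on which $\Phi$ is non-zero, and write that matrix as $PQ$ with inner dimension $\rho$. For a $\rho\times\rho$ matrix $Y$, put $\Psi(Y)=\Phi(PYQ)$. This is a non-zero affine projection of $f$ that vanishes on all singular rational matrices. These matrices are Zariski dense in the irreducible hypersurface $\det=0$. Hence $\Psi=\det^e\cdot G$, where $e\ge1$ and $\det\nmid G$.

It follows that $G$ is non-zero at some rational matrix of rank $\rho-1$. After multiplying $Y$ on both sides by invertible matrices, we may assume that this matrix is $J=\mathrm{diag}(0,1,\ldots,1)$.

Number the vertices of the ABP for $g$ by $0,\ldots,N-1$ in topological order, with the source first and the sink last. Multiply the labels leaving the source by a parameter $\zeta$, and then add $1$ to the label from the source to the sink. The ABP now computes $1+\zeta g$. Next, multiply the label of each edge $(u,v)$ by $\xi^{v-u}$. Identify the sink with the source, pad with isolated vertices, and let $R$ be the resulting $\rho\times\rho$ adjacency matrix.

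Every cycle passes through the merged vertex, and $J_{1,1}=0$. So $\det(J-R)=-\xi^{N-1}(1+\zeta g)$. Since $R=0$ at $\xi=0$, the coefficient of $\xi^{e(N-1)}\zeta$ in $\Psi(J-R)$ is $(-1)^e\,e\,G(J)\,g$. The polynomial $\Psi(J-R)$ has degree at most $dr$ in $\xi$ and at most $d$ in $\zeta$. Interpolation in these two parameters proves the lemma. □

We require two known results.

**Lemma 6.2** ([Vol15, Lemma 3.1 and its proof]). *Suppose that an exact learner with efficiently evaluable hypotheses makes fewer than $2^m$ queries on the $m$-variate members of $\mathcal{C}_S$, where $S\le2^m$. Then the coefficients of an $m$-variate multilinear polynomial outside $\mathcal{C}_S$ can be computed in time $2^{O(m)}$.*

To obtain this bound in bit operations, run the diagonalization of [Vol15] with the learner clocked as in Section 1.2. At each counterexample, assign a value in $\{0,1\}$ that differs from the hypothesis. All the linear systems involved then have total length $2^{O(m)}$.

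**Lemma 6.3** ([KI04, ST21]). *There is a constant $a$ with the following property. Let $\log s\le m\le s$. Given the coefficients of an $m$-variate multilinear polynomial with no ABP of size $s^a$, one can construct a hitting set for the ABPs with at most $s$ vertices and variables. The time is polynomial in the length of the input and in $s^{m^2}$.*

This is the generator of [KI04], with sets of size $m$ in a universe of size $O(m^2)$ and intersections of size at most $\log s$. If it fails, the hybrid argument gives an ABP of size $\mathrm{poly}(s)$ for a non-zero multiple of $z-P$, where $P$ is the given polynomial. By [ST21], the factors of such an ABP have ABPs of size $\mathrm{poly}(s)$.

*Proof of Theorem 4.* Let $d=\mathrm{poly}(s)$ bound the degrees in $\mathcal{C}_s$, and let $r=\lceil s^{\varepsilon/3}\rceil$. For each number of variables up to $s$, the set $\mathcal{H}_{r,d}$ can be listed in time $2^{O(r^2\log^2s)}=O(2^{s^\varepsilon})$. If for every $\varepsilon$ these sets hit $\mathcal{C}_s$ for infinitely many $s$, then the first alternative holds.

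Otherwise, for some $\varepsilon$ they fail for all large $s$. By Lemma 6.1, for all large $r$, every ABP with at most $r$ vertices and variables is a linear combination of $\mathrm{poly}(r)$ affine projections of a member of $\mathcal{C}_{\mathrm{poly}(r)}$. By the closure assumptions, it has size $2^{r^{o(1)}}$ in $\mathcal{C}$. Running the learner with the size parameter $S=2^{\lceil r^\eta\rceil}$ gives the second alternative.

For the last statement, it remains to treat the second alternative. Apply Lemma 6.2 with this $S$ and $m=\Theta(r^\eta)$. In time $2^{O(m)}$ we obtain an $m$-variate multilinear polynomial with no ABP of size $r$. Taking $r=s^a$, Lemma 6.3 gives hitting sets for ABPs of size $s$ in time $2^{O(s^{2a\eta}\log s)}$. Since $\eta$ is arbitrary and the members of $\mathcal{C}$ have polynomial-size ABPs, the statement follows. □

## 7 Discussion & Open Questions

We have shown that closure under affine substitutions, sums and products, at the costs given in Theorem 1, does not suffice to eliminate equivalence queries. Our classes were designed for this purpose, and the results do not decide the question for any particular class from the literature. Multilinear formulas are a natural next case. They have cheap sums but are not closed under affine substitutions, so Theorem 4 does not apply to them. Is there an example like ours that is closed under unbounded sums and under fixing variables to constants?

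Theorem 4 gives only sub-exponential hitting sets, and only for infinitely many sizes. When sums have polynomial cost, can one obtain quasi-polynomial hitting sets for all sizes? Can one drop the assumption that the members of the class have small ABPs?

Finally, our products have quasi-polynomial cost, and our learner relies on characteristic zero. Can the construction be carried out with products of polynomial cost, or over a fixed finite field?
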